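\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rer}{R_{\mathrm{er}}}

\begin{document}

\title{Bounds on the Rate of Generalized LDPC Codes over GF(q) with Nonlinear Constituent Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The upper bound of \cite{F} for generalized LDPC codes over $GF(q)$ counts syndromes, so it needs linear constituent codes. We ask what rate is possible when the constituent codes have length at most $n_0$ and are otherwise arbitrary. They may differ from check to check, and the variable degrees may depend on every parameter except the code length. We show that the supremum of the rates of asymptotically good codes of this kind is $1-\Theta(1/(n_0\ln q))$, with absolute constants. Linear and additive constituent codes cannot give more than $1-1/n_0$. Next we fix $n_0\ge4$ and $0<\delta<1$ and let $q$ grow. For a fraction $\delta$ of random erasures the least gap to capacity is $(\ln q)^{-1+o(1)}$. For relative distance $\delta$ the least gap to the Singleton bound lies between $\Omega(1/\ln q)$ and $O(\sqrt{\ln\ln q/\ln q})$. All our codes are obtained by random choice.
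\end{abstract}

\section{Introduction}
We study the loss in rate caused by short checks in generalized LDPC codes \cite{G,T}. In \cite{F} the syndrome counting bound of \cite{BHL} is carried over to $\F_q$, and at high rates it falls below the Gilbert--Varshamov bound. Further bounds for the binary case are given in \cite{IS,SY}. All these results concern linear checks. How much of the loss is due to the length $n_0$ of the constituent codes, and how much to their linearity?

Several works are close to this question. Codes with permutation (SUDOKU) checks are studied in \cite{SS}, where finding their asymptotic rate is pointed out as a difficulty. By \cite{FL}, asymptotically good and even locally testable codes with checks of degree two exist for every $q\ge3$; their rate is not optimized. For a fixed length $N$, a fixed distance $2\le d<N$ and $q\to\infty$, a theorem of Gowers and Janzer \cite{GJ} gives codes with checks of degree two and $q^{N-d+1}e^{-O(\sqrt{\ln q})}$ words. As noted there, the graph removal lemma allows only $o(q^{N-d+1})$ words. We know of no published asymptotically good family with rate above $1-1/n_0$.

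We obtain three results. The first is an upper bound for arbitrary constituent codes. Its argument comes from the satisfiability coding lemma \cite{PPZ} and its non-binary versions \cite{FM,Sch}. The second shows that this bound has the right order for all $q$ and $n_0$: the least redundancy of asymptotically good codes is $\Theta(1/n_0)$ nats per symbol, however large the alphabet is. Linear checks need at least $(\ln q)/n_0$. The third is a way to replace long equations by checks of degree four at a cost that does not depend on $q$. For every fixed $n_0\ge 4$ it determines the gap to erasure capacity up to a factor $O((\ln\ln q)^2)$. It also gives codes near the Singleton bound, but there our upper and lower bounds do not match.

\section{Codes with arbitrary constituent codes}

Let $\Sigma$ be an alphabet of size $q\ge2$, for example $\F_q$, and let $n_0\ge2$. A \emph{check} consists of a set $I\subseteq[N]=\{1,\ldots,N\}$ and an arbitrary constituent code $\C_I\subseteq\Sigma^I$. Its degree is $|I|$. A collection of checks defines the code $\C$ of \emph{all} words $x\in\Sigma^N$ with $x_I\in\C_I$ for each check. The rate is $N^{-1}\log_q|\C|$. The degree of a variable is the number of checks that contain it. An \emph{LDPC family} is a sequence of such codes with $N\to\infty$, check degrees at most $n_0$, and variable degrees bounded independently of $N$. It is \emph{additive} if $\Sigma$ is an abelian group and every $\C_I$ is a subgroup. The codes of \cite{F} are additive.

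Let $0<\delta<1$. Take a uniform codeword $X$ and an independent uniform set $E$ of $\lfloor\delta N\rfloor$ positions. A family \emph{corrects a fraction $\delta$ of random erasures} if the probability that another codeword agrees with $X$ outside $E$ tends to zero. We use the following suprema of the limiting rates of LDPC families:
\begin{itemize}
\item $R(q,n_0,\delta)$, over families with distance greater than $\delta N$;
\item $\Rer(q,n_0,\delta)$, over families that correct a fraction $\delta$ of random erasures;
\item $R^*(q,n_0)=\lim_{\delta\to0}R(q,n_0,\delta)$, over all families with linearly growing distance.
\end{itemize}
Clearly $0\le R\le\Rer$. We write $h(x)=-x\ln x-(1-x)\ln(1-x)$.

The upper bound is obtained by revealing the symbols in random order, as in \cite{PPZ,Sch,Rad}, and stopping when the codeword is determined.

\begin{theorem}\label{th:upper}
For all $q,n_0\ge2$ and $0<\delta<1$,
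\begin{equation}\label{eq:upper}
\Rer(q,n_0,\delta)\le\int_0^{1-\delta}\log_q\left(q-(q-1)t^{n_0-1}\right)dt .
\end{equation}
An additive family that corrects a fraction $\delta$ of random erasures has limiting rate at most
\begin{equation}\label{eq:additive}
1-\delta-\frac{(1-\delta)^{n_0}}{n_0}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $X$ be uniform on $\C$, let $\pi$ be an independent uniform ordering of $[N]$, and put $k=N-\lfloor\delta N\rfloor$. Call a check \emph{complete at step $j$} if it contains $\pi(j)$ and lies in $\{\pi(1),\ldots,\pi(j)\}$. Let $L_j$ be the set of symbols at position $\pi(j)$ which, together with $X_{\pi(1)},\ldots,X_{\pi(j-1)}$, satisfy all checks complete at step $j$. Then $X_{\pi(j)}\in L_j$. The first $k$ symbols determine $X$ with probability $1-o(1)$, so the chain rule for entropy gives
\begin{equation}\label{eq:chain}
\ln|\C|\le\sum_{j=1}^{k}\E\ln|L_j|+o(N).
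\end{equation}

Call $(x,i)$ \emph{isolated} if no other codeword agrees with $x$ outside $i$. If $(X,\pi(N))$ is not isolated, the first $k$ symbols do not determine $X$. All the pairs $(X,\pi(j))$ have the same distribution, so the non-isolated ones contribute $o(N)$ to (\ref{eq:chain}).

Condition on $X=x$ and $\pi(j)=i$, where $(x,i)$ is isolated. A given check containing $i$ is complete at step $j$ with probability at least
\[
p_j=\binom{j-1}{n_0-1}\Big/\binom{N-1}{n_0-1}=(j/N)^{n_0-1}+o(1),
\]
uniformly in $j$. Replacing $x_i$ by any other symbol violates some check containing $i$. Hence $\E|L_j|\le q-(q-1)p_j$, and Jensen's inequality turns (\ref{eq:chain}) into (\ref{eq:upper}).

In the additive case number the checks containing $i$ by $1,\ldots,r$. Let $K_u\subseteq\Sigma$ be the subgroup of changes of $x_i$ that keep check $u$ satisfied. Put $G_0=\Sigma$ and $G_u=G_{u-1}\cap K_u$. Isolation means $G_r=\{0\}$. For subgroups $B\subseteq A$ we have $[A:A\cap K_u]\ge[B:B\cap K_u]$. So, if $J$ is the set of complete checks,
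\[
\frac{q}{|L_j|}=\Big[\Sigma:\bigcap_{u\in J}K_u\Big]\ge\prod_{u\in J}[G_{u-1}:G_u].
\]
The product over all $u$ equals $q$, and each $u$ is in $J$ with probability at least $p_j$. Thus $\E\ln|L_j|\le(1-p_j)\ln q$, which gives (\ref{eq:additive}).
\end{IEEEproof}

\begin{remark}
From (\ref{eq:upper}) and $\ln(1-z)\le-z$ we get
\begin{equation}\label{eq:simple}
\Rer(q,n_0,\delta)\le1-\delta-\frac{(1-1/q)(1-\delta)^{n_0}}{n_0\ln q}.
\end{equation}
The Gilbert--Varshamov rate is at least $1-\delta-h(\delta)/\ln q$. So nonlinear LDPC codes also lie below it whenever $h(\delta)<(1-\delta)^{n_0}/(2n_0)$. This interval of distances does not depend on $q$.
\end{remark}

\section{High-rate codes}

The losses in (\ref{eq:additive}) and (\ref{eq:simple}) differ by a factor of order $\ln q$. We now show that nonlinear checks do gain this factor. The codewords will be the perfect matchings of a random regular hypergraph. First moment counts of such matchings are standard, see \cite{CFMR}. We also need \emph{every} two of them to be far apart.

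\begin{theorem}\label{th:high}
Let $q,n_0,\ell\ge2$ be integers and $a=\lfloor n_0/2\rfloor$. Then
\[
R(q,n_0,\delta)\ge1-\frac{\ell}{a\ln q}
\quad\text{for}\quad
0<\delta\le\frac{(7q^a)^{-2/(\ell-1)}}{4a}.
\]
\end{theorem}
\begin{IEEEproof}
Take a code over $\Sigma^a$ with checks of degree two and write each symbol as $a$ symbols of $\Sigma$. The rate is unchanged, the checks have degree $2a\le n_0$, and the relative distance drops by a factor of at most $a$. So it suffices to treat $n_0=2$. We may assume $\ell<\ln q$, since otherwise the claim is trivial. Then $q\ge8$ and $\delta<1/8$.

For each layer $r\in[\ell]$ and symbol $b\in\Sigma$ choose an independent uniform permutation $\pi_{r,b}$ of $[N]$. We say that symbol $b$ at position $i$ occupies the \emph{slot} $\pi_{r,b}(i)$ of layer $r$. Let $\C$ consist of the words in which no two positions occupy the same slot of a layer. This condition is a collection of checks of degree two. Only $q$ pairs $(i,b)$ can occupy a given slot, so the variable degrees are at most $\ell q^2$.

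A codeword fills all the slots. Therefore two codewords at distance $1\le s\le\delta N$ give a \emph{trade}: a set $S$ of size $s$ and words $y,z\in\Sigma^S$, different at every position, that occupy the same $s$ distinct slots in each layer. Let $\mathcal G$ be the event that there is no trade of size at most $\delta N$.

Fix a word $x$ in which each symbol $b$ occurs $N_b\le N/4$ times. Since $q\ge8$, there are $(1-o(1))q^N$ such words. In one layer the map $\sigma(i)=\pi_{r,x_i}(i)$ is a bijection with probability
\[
\frac{N!}{\prod_b N(N-1)\cdots(N-N_b+1)}\ge\frac{N!}{N^N}\ge e^{-N}.
\]
Hence $\Pr(x\in\C)\ge e^{-\ell N}$.

Now condition on $x\in\C$. The layers stay independent. In each of them $\sigma$ is a uniform bijection. Given $\sigma$, the remaining parts of the $\pi_{r,b}$ are independent uniform bijections between sets of size $N-N_b$. Fix $S,y,z$ and prescribe the slots of the $2s$ distinct pairs $(i,y_i)$, $(i,z_i)$ in one layer. Expose first those pairs whose symbol is $x_i$, then the rest of $\sigma$, then the other pairs. Each prescribed slot is hit with conditional probability at most $1/(3N/4-2s)\le2/N$. At most $N^ss!$ prescriptions are consistent with a trade. So $(S,y,z)$ is a trade with probability at most $(4s/N)^{\ell s}$, and
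\begin{align*}
1-\Pr(\mathcal G\mid x\in\C)
&\le\sum_{1\le s\le\delta N}\left(\frac{eN}{s}\right)^sq^{2s}\left(\frac{4s}{N}\right)^{\ell s}\\
&\le\sum_{s\ge1}\left(4eq^2(4\delta)^{\ell-1}\right)^s\le\frac13,
\end{align*}
because $4e/49<1/4$. Summing over $x$ we obtain
\[
\E\big[|\C|\,\mathbf 1_{\mathcal G}\big]\ge(2/3-o(1))\,q^Ne^{-\ell N}.
\]
Thus some choice of the permutations satisfies $\mathcal G$ and gives at least this many codewords.
\end{IEEEproof}

Taking $\ell=2$ and letting $\delta\to0$ in (\ref{eq:upper}) and (\ref{eq:simple}), we find the order of the least redundancy.

\begin{corollary}\label{cor}
For all $q\ge2$ and $n_0\ge2$,
\[
\frac{1}{2n_0\ln q}\le1-R^*(q,n_0)\le\frac{2}{\lfloor n_0/2\rfloor\ln q}\le\frac{6}{n_0\ln q}.
\]
For checks of degree two,
\begin{equation}\label{eq:two}
1-\frac{2}{\ln q}\le R^*(q,2)\le\frac{q}{q-1}-\frac1{\ln q}.
\end{equation}
\end{corollary}

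\begin{remark}
For fixed $n_0$ and $c>0$ we can take any fixed $\ell>1+2a/c$. So $1-R(q,n_0,q^{-c})=\Theta(1/\ln q)$ as $q\to\infty$.
\end{remark}

For fixed $\ell$ the distance in Theorem~\ref{th:high} is exponentially small in $n_0$. A variant of SUDOKU codes \cite{SS} makes it polynomially small, and it will also be used in the next section. It rests on the usual expansion estimate for random graphs, cf.\ \cite{SiSp}.

Let $w$ divide $N$. Take $\ell$ independent uniform partitions of $[N]$ into numbered \emph{groups} of size $w$. There are $M=\ell N/w$ groups in all. Let $\Gamma(S)$ be the set of groups that meet $S$. For $|S|=s$ and an integer $1\le u\le M$,
\begin{equation}\label{eq:union}
\Pr(|\Gamma(S)|\le u)\le\binom Mu\left(\frac uM\right)^{\ell s}.
\end{equation}
Indeed, a given set of $u$ groups, with $u_r$ of them in partition $r$, contains $\Gamma(S)$ with probability at most $\prod_r(u_rw/N)^s$. This is at most $(u/M)^{\ell s}$ by the AM--GM inequality.

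\begin{proposition}\label{pr:sudoku}
Let $a\ge1$, let $aq$ divide $N$, and let $\D\subseteq\Sigma^N$. There is a code with check degree $2a$, variable degree $3(q-1)$ and distance greater than $N/(400a^3q^3)$ that contains at least $e^{-3N/a}|\D|$ words of $\D$.
\end{proposition}
\begin{IEEEproof}
Use (\ref{eq:union}) with $\ell=3$, $w=aq$ and $u=\lfloor3s/2\rfloor$, where $1\le s\le N/(400w^3)$. Since $u/M\le sw/(2N)$, the expected number of $s$-sets with $|\Gamma(S)|\le u$ is at most
\[
\left(\frac{eN}{s}\right)^s\left(\frac{esw}{2N}\right)^{3s/2}\le4^{-s}.
\]
So we can fix partitions with no such sets. Then every nonempty $S$ with $|S|\le N/(400w^3)$ meets more than $3|S|/2$ groups, and hence meets some group in exactly one position.

Identify $\Sigma$ with $\mathbb Z_q$ and split each group into $q$ cells of size $a$. Give a cell $B$ the label $r_B+\sum_{j\in B}x_j$, where the $r_B$ are independent and uniform in $\mathbb Z_q$. The checks require any two cells of a group to have different labels. Two codewords cannot differ in exactly one position of a group, since two permutations cannot differ in exactly one place. This proves the distance bound. A fixed word is a codeword with probability $(q!/q^q)^{3N/(aq)}\ge e^{-3N/a}$, and it remains to average over $\D$.
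\end{IEEEproof}

\section{Codes of any fixed rate}

Here $\delta$ is fixed and $q$ grows. We start from a sparse system of long equations and then enforce it by checks of degree four.

The square of a linear equation is a sum of terms in two variables each. This device goes back to Behrend \cite{Be} and is used in \cite{ALW,GJ}, where the value of each term is prescribed. The cost of doing so grows with the range of the term. We prescribe only the \emph{histogram} of the values of many terms, and enforce it by slots.

\begin{lemma}\label{lem:four}
Fix integers $\ell,w,P\ge2$ and let $M$ be sufficiently large. Let $\D\ne\emptyset$ be the set of solutions $x\in\Sigma^N$ of the equations over $\mathbb Z$
\[
\sum_{j\in I_c}\varphi_{c,j}(x_j)=s_c,\qquad c=1,\ldots,M,
\]
where $|I_c|=w$, each position lies in at most $\ell$ of the sets $I_c$, and $\varphi_{c,j}:\Sigma\to\{0,\ldots,P-1\}$. Then there is a code $\C\subseteq\D$ with check degrees at most four, variable degrees bounded in terms of $\ell,w,P$, and
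\[
|\C|\ge e^{-Mw(w-1)}|\D|.
\]
\end{lemma}
\begin{IEEEproof}
Expand each square as
\[
\Big(\sum_{j\in I_c}\varphi_{c,j}(x_j)-s_c\Big)^2=\sum_{\{j,k\}\subseteq I_c}g_{c,j,k}(x_j,x_k),
\]
attaching each constant or one-variable summand to a suitable pair. There are $T=M\binom w2$ \emph{terms} $g_{c,j,k}$. Since $0\le s_c\le wP$, their values lie in a set of $\lambda=\lambda(w,P)$ integers. Choose $M_0$ so that $(n+1)^\lambda\le e^n$ for all $n\ge M_0$. Divide the equations into batches of between $M_0$ and $2M_0$ equations.

For a word $x$ and a batch with $n$ terms, let $n_v$ be the number of its terms equal to $v$. There are at most $e^n$ possible histograms $(n_v)$. So there is a set $\D'\subseteq\D$ with $|\D'|\ge e^{-T}|\D|$ on which the histogram of every batch is constant. Fix these histograms. Each satisfies $\sum_v vn_v=0$, because the words of $\D'$ solve the equations.

Give a batch the $n$ slots $(v,u)$ with $1\le u\le n_v$. For each of its terms $g$ and each $(y,z)\in\Sigma^2$ put $v=g(y,z)$. If $n_v=0$, forbid the arguments $(y,z)$ by a check of degree two. Otherwise assign to $(g,y,z)$ the slot $(v,u)$, with $u$ uniform and independent of all other choices. Finally require any two terms of a batch to occupy different slots. These checks have degree at most four. The variable degrees are bounded because the batches have bounded size.

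In a codeword the $n$ terms of a batch fill its $n$ slots, so their sum is $\sum_v vn_v=0$. This sum is a sum of squares, hence all equations of the batch hold. Thus $\C\subseteq\D$. Conversely, a fixed word of $\D'$ passes the checks of a batch with probability $\prod_v n_v!/n_v^{n_v}\ge e^{-n}$, independently for different batches. So $\E|\C|\ge e^{-T}|\D'|\ge e^{-2T}|\D|$.
\end{IEEEproof}

We need one more property of the random partitions. Call a nonempty set $S$ \emph{$(\delta,\varepsilon)$-bad} if
\[
|\Gamma(S)|\le(1-\varepsilon)\frac{\ell|S|}{\delta w}.
\]

\begin{lemma}\label{lem:expand}
Let $0<\delta<1$, $0<\varepsilon\le1/3$, $L=\ln(1/\varepsilon)$ and $w\ge6L/\delta$.
\begin{enumerate}
\item[(a)] If $\ell\ge2+2\ln(4e/\delta)/\varepsilon$ and $1\le s\le\delta N$, the expected number of $(\delta,\varepsilon)$-bad $s$-sets is at most $4^{-s}$.
\item[(b)] If $\ell\ge32L$, $E$ is a fixed set of $\lfloor\delta N\rfloor$ positions and $\delta N/8<s\le\delta N$, the expected number of $(\delta,\varepsilon)$-bad $s$-subsets of $E$ is at most $e^{-\varepsilon\delta N}$.
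\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $0<\beta\le1-\varepsilon$ we have
\begin{equation}\label{eq:h}
h(\beta)\le3L\beta\ln(1/\beta).
\end{equation}
Indeed, $L\ge1$, and $-(1-\beta)\ln(1-\beta)$ is at most $\beta\le2\beta\ln(1/\beta)$ if $\beta\le1/2$, and at most $L(1-\beta)\le2L\beta\ln(1/\beta)$ otherwise.

Fix $S$ of size $s\le\delta N$. Put $\beta_0=(1-\varepsilon)s/(\delta N)$, $u=\lfloor\beta_0M\rfloor$ and $\beta=u/M$. The set $S$ is bad exactly when $|\Gamma(S)|\le u$, which is impossible if $u=0$. Otherwise $\beta M\le\ell s/(\delta w)$ and (\ref{eq:h}) give $\binom Mu\le e^{Mh(\beta)}\le\beta^{-\ell s/2}$. By (\ref{eq:union}), $S$ is bad with probability at most $\beta_0^{\ell s/2}$.

For (a) use $\binom Ns\le(e/(\delta\beta_0))^s$ and $\beta_0\le e^{-\varepsilon}$. The expected number is at most
\[
\left((e/\delta)\,e^{-\varepsilon(\ell/2-1)}\right)^s\le4^{-s}.
\]

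For (b) write $s=(1-t)\delta N$. By the binomial theorem,
\[
\binom{|E|}{s}\le(1+\varepsilon)^{|E|}\varepsilon^{-(|E|-s)}\le e^{(\varepsilon+tL)\delta N}.
\]
Also $\beta_0\le e^{-\varepsilon-t}$ and $\ell s/2\ge2L\delta N$, so $\beta_0^{\ell s/2}\le e^{-2L(\varepsilon+t)\delta N}$. The product of the two bounds is at most $e^{-\varepsilon\delta N}$.
\end{IEEEproof}

\begin{theorem}\label{th:fixed}
Fix $n_0\ge4$ and $0<\delta<1$. There are constants $c_1,c_2>0$, depending only on $n_0$ and $\delta$, such that for all sufficiently large $q$
\begin{align}
\frac{c_1}{\ln q}\le1-\delta-\Rer(q,n_0,\delta)&\le c_2\frac{(\ln\ln q)^2}{\ln q},\label{eq:er}\\
\frac{c_1}{\ln q}\le1-\delta-R(q,n_0,\delta)&\le c_2\sqrt{\frac{\ln\ln q}{\ln q}}.\label{eq:dist}
\end{align}
\end{theorem}
\begin{IEEEproof}
The left inequalities follow from (\ref{eq:simple}). For the right ones let $A=32\ln(64e/\delta)$ and take
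\begin{align*}
\varepsilon&=A/\ln q, & \ell&=\lceil A\ln(1/\varepsilon)\rceil &&\text{for (\ref{eq:er})},\\
\varepsilon&=\sqrt{\ln\ln q/\ln q}, & \ell&=\lceil A/\varepsilon\rceil &&\text{for (\ref{eq:dist})}.
\end{align*}
In both cases put $w=\lceil6\ln(1/\varepsilon)/\delta\rceil$, $\gamma=\delta w/\ell$ and $\eta=1/(400q^3)$. By Bertrand's postulate there is a prime $P$ with
\[
q^{(1+3\varepsilon)\gamma}\le P\le2q^{(1+3\varepsilon)\gamma}.
\]
We fix a large $q$ and let $N\to\infty$ through multiples of $wq$.

\textbf{The equations.} Let $m$ be the least integer with $P^m\ge q$. Identify $\Sigma$ with the subset of $\F_P^m$ formed by the base $P$ expansions of $0,\ldots,q-1$. The number of differences of two such vectors is at most $2\lceil q/P^{m-1}\rceil P^{m-1}\le4q$. Let $I_1,\ldots,I_M$ be the groups of $\ell$ random partitions. For $j\in I_c$ choose independent uniform vectors $b_{c,j}\in\F_P^m$. Let $\varphi_{c,j}(y)\in\{0,\ldots,P-1\}$ represent $\langle b_{c,j},y\rangle$. The \emph{syndrome} of $x$ is the list of the $M$ integers $\sum_{j\in I_c}\varphi_{c,j}(x_j)$.

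Call a nonempty set $S$ \emph{dangerous} if two words with the same syndrome differ exactly on $S$. Their difference then satisfies all the homogeneous equations modulo $P$. Given the partitions, a set of size $s$ is therefore dangerous with probability at most
\begin{equation}\label{eq:danger}
(4q)^sP^{-|\Gamma(S)|}.
\end{equation}

\textbf{Sets with $\eta N<s\le\delta N/8$.} Both $w$ and $\ell$ grow with $q$, so Lemma~\ref{lem:expand}(a) applies with $(\delta/8,1/3)$ in place of $(\delta,\varepsilon)$. With probability $1-o(1)$ all these sets have $|\Gamma(S)|\ge16s/(3\gamma)$, and so $P^{|\Gamma(S)|}\ge q^{5s}$. For such partitions, (\ref{eq:danger}) bounds the expected number of dangerous $s$-sets by
\[
(e/\eta)^s(4q)^sq^{-5s}=(1600e/q)^s\le2^{-s}.
\]
Hence with probability $1-o(1)$ no set in this range is dangerous.

\textbf{Sets with $\delta N/8<s\le\delta N$.} If $S$ is not $(\delta,\varepsilon)$-bad, then
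\[
P^{|\Gamma(S)|}\ge q^{(1+3\varepsilon)(1-\varepsilon)s}\ge q^{(1+\varepsilon)s}.
\]
In both cases $q^\varepsilon\ge e^A\ge64e/\delta$. So the expected number of dangerous $s$-sets that are not bad is at most $(8e/\delta)^s4^sq^{-\varepsilon s}\le2^{-s}$.

It remains to exclude bad sets. For (\ref{eq:dist}), Lemma~\ref{lem:expand}(a) shows that with probability $1-o(1)$ there are none in this range. We can thus fix equations with no dangerous set of size in $(\eta N,\delta N]$. For (\ref{eq:er}), Lemma~\ref{lem:expand}(b) shows that a given $E$ contains a bad set in this range with probability at most $Ne^{-\varepsilon\delta N}$. Averaging over $E$, we can fix equations for which a fraction $1-o(1)$ of the sets $E$ contain no dangerous set of size greater than $\eta N$.

\textbf{The code.} Let $\D$ be the set of words with the most frequent syndrome, so that $|\D|\ge q^N(wP)^{-M}$. Lemma~\ref{lem:four} gives a code $\C_1\subseteq\D$. Apply Proposition~\ref{pr:sudoku} with $a=1$ to the set $\C_1$, and let $\C$ be the intersection of the resulting code with $\C_1$. It is defined by checks of degree at most four, and its variable degrees do not depend on $N$.

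Any two distinct words of $\C$ differ on a dangerous set of size greater than $\eta N$. So $\C$ has distance greater than $\delta N$ in the case (\ref{eq:dist}), and it corrects a fraction $\delta$ of random erasures in the case (\ref{eq:er}). Finally, since $\ln(2w)\le w$,
\begin{align*}
\frac{\ln|\C|}{N}&\ge\ln q-\frac{\ell}{w}\ln(wP)-\ell(w-1)-3\\
&\ge(1-\delta-3\varepsilon)\ln q-\ell w-3 .
\end{align*}
The gap to $1-\delta$ is at most $3\varepsilon+(\ell w+3)/\ln q$. As $w=O(\ln\ln q)$, the two choices of $\varepsilon$ and $\ell$ give (\ref{eq:er}) and (\ref{eq:dist}).
\end{IEEEproof}

\begin{remark}
For additive families with $n_0=4$, both gaps are at least $(1-\delta)^4/4$ for every $q$, by (\ref{eq:additive}).
\end{remark}

\section{Numerical results}

Table~\ref{tab} lists the two sides of (\ref{eq:two}), rounded outwards, next to the limit (\ref{eq:additive}) for additive codes as $\delta\to0$.

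\begin{table}[h]
\caption{Rates of asymptotically good codes, $n_0=2$}
\label{tab}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$q$ & additive, upper & $R^*(q,2)$, lower & $R^*(q,2)$, upper\\
\hline\hline
8 & 0.5 & 0.038 & 0.662\\ \hline
16 & 0.5 & 0.278 & 0.706\\ \hline
64 & 0.5 & {\bf 0.519} & 0.776\\ \hline
256 & 0.5 & {\bf 0.639} & 0.824\\ \hline
65536 & 0.5 & {\bf 0.819} & 0.910\\ \hline
\end{tabular}
\end{table}

For even $n_0$, Corollary~\ref{cor} gives the rate $1-4/(n_0\ln q)$. It exceeds the additive limit $1-1/n_0$ for all $q\ge55$, in particular over $\F_{64}$. The guaranteed relative distance at these rates is small: about $1.2\cdot10^{-6}$ for $q=64$ and $n_0=2$.

We can also compare (\ref{eq:upper}) with the Gilbert--Varshamov bound. For $n_0=2$ and $q\to\infty$ the right side of (\ref{eq:upper}) is
\[
1-\delta-\frac{1-\delta+\delta\ln\delta+o(1)}{\ln q}.
\]
The function $1-\delta+\delta\ln\delta$ is decreasing, and at $\delta=0.19$ it exceeds $0.494$, while $h(0.19)<0.487$. So for each $\delta\le0.19$ and large $q$, all families with checks of degree two lie below the Gilbert--Varshamov bound.

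\section{Conclusion}
Over large alphabets most of the loss caused by short checks is due to linearity. With arbitrary constituent codes, the least redundancy $1-R^*$ of asymptotically good codes has order $1/(n_0\ln q)$, against at least $1/n_0$ for additive ones. For fixed $n_0\ge4$ and $\delta$, the least gap to erasure capacity is $(\ln q)^{-1+o(1)}$. We have not determined the constant in (\ref{eq:two}), which lies between $1$ and $2$, or the exponent of $1/\ln q$ in (\ref{eq:dist}), which lies between $1/2$ and $1$. Efficient encoding and decoding of these codes are not addressed.

\end{document}
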